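# THE COST OF RESTRICTED ALLOCATION IN FABIAN'S STOCHASTIC APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Fabian's version of the Kiefer–Wolfowitz procedure estimates a derivative from symmetric differences at $m$ distances $u_1<\dots<u_m$, and spends a proportion $\xi_j$ of the observations on $u_j$. Fabian (1968) found the design of least variance. Its allocation $\xi$ is very uneven, and he asked about restricted allocations, in particular $\xi_j=1/m$.

We determine what such restrictions cost, within this family of procedures, when the distances are chosen anew in the best way. Equal allocation multiplies the least variance by at least $\kappa m$ for every $m\ge2$, and by $(\kappa+o(1))m$ as $m\to\infty$, where $0.445<\kappa<0.465$. An explicit choice of distances is within 9 per cent of the best for every $m$ (Theorem 5.1). If $r$ of the proportions are free and the others equal, the least factor is of order $m^{1/(2r+1)}$, uniformly in $r$. It tends to one if and only if $r/\log m\to\infty$ (Theorem 6.1). For any allocation, the logarithm of the factor is at least the Kullback–Leibler divergence of the optimal allocation from the given one (Theorem 4.1). The asymptotic statements and the divergence bound also hold when designs are compared at equal leading bias.

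**2. Introduction.** The letter F will refer to Fabian (1968). Let $m\ge2$, $s=2m$ and $\beta=s/(s+1)$. A *design* consists of points $0<u_1<\dots<u_m$ and an *allocation* $\xi$, that is, a vector of $m$ positive numbers with sum one. The differences are combined with the coefficients

$$v_j=v_j(u)=\frac1{2u_j}\prod_{i\ne j}\frac{u_i^2}{u_i^2-u_j^2},\tag{2.1}$$

whose signs are $(-1)^{j-1}$.

Let $\delta_N$ be the distance from the approximation to the point of minimum after $N$ observations. Assume the regularity conditions of F, gains proportional to the reciprocal of the step number, and independent errors of equal variance. Formula (2.7) of F then states that

$$\lim_{N\to\infty} N^\beta E\delta_N^2=K_0c^{-2}\sum_j v_j^2/\xi_j+K_1c^{2s}\prod_j u_j^4 .\tag{2.2}$$

Here $c$ scales the lengths of the differences, and $K_0,K_1$ do not depend on $u,\xi,c$. Both constants are positive if the error variance is positive and some pure derivative of order $s+1$ is nonzero at the minimum. In that case the minimum of (2.2) over $c$ is a constant multiple of $(g^2\sum v_j^2/\xi_j)^\beta$, where $g=g(u)=(\prod u_j)^{1/m}$. This expression does not change when $u$ is rescaled. There are thus two natural problems, which we treat together.

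DEFINITION 2.3. Put $\mathcal U_1=\{u:u_m\le1\}$ and $\mathcal U_2=\{u:g(u)\le1\}$. For $\nu=1,2$ let

$$V_\nu(\xi)=\inf_{u\in\mathcal U_\nu}\sum_j v_j^2/\xi_j,\qquad L_\nu(\xi)=V_\nu(\xi)/V_\nu^*,$$

where $V_1^*=(2m-1)^2/4$ and $V_2^*=m^2/4$.

The numbers $V_\nu^*$ are the minima of $V_\nu$ over all allocations. This is Theorem 5.1 of F for $\nu=1$, and is due to Erickson, Fabian and Mařík (1995) for $\nu=2$. So $L_1(\xi)$ is the loss in variance caused by $\xi$. If $K_0K_1>0$, then $L_2(\xi)$ is asymptotically the factor by which the number of observations must grow to preserve the mean square error, with $u$ and $c$ chosen optimally. We use (2.2) only for this interpretation.

When $\xi$ is free, the variance problem is one of Chebyshev approximation; see Kiefer and Wolfowitz (1959), Studden (1968), and Dette, Melas and Shpilev (2019, 2020). Krebsbach, Trauzettel and Calzona (2022) study an analogue of the second problem for Richardson extrapolation, also with free allocation. Rounding methods, such as that of Pukelsheim and Rieder (1992), alter the allocation but keep the points. The minimax theory, from Polyak and Tsybakov (1990) to Zhang et al. (2026), concerns the dependence on sample size and dimension at a fixed order of smoothness. We know of no earlier answer to the question in the last remark of F.

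Our starting point is that the problem with prescribed $\xi$ is convex in the variables $\log u_j$. This recalls Stieltjes' electrostatic treatment of zeros of polynomials. The use of weighted geometric means as lower bounds is borrowed from geometric programming (Duffin, Peterson and Zener (1967)). Lemma 3.5 is an elementary inequality of the type due to Turán (1984), and we include its proof.

**3. Preliminary lemmas.**

REMARK 3.1. If $\omega$ is a nonzero multiple of $\prod(x^2-u_i^2)$, then (2.1) reads

$$v_j=-\omega(0)/[u_j^2\omega'(u_j)].\tag{3.1.1}$$

For a smooth odd function $\varphi$, the polynomial interpolating $\varphi$ at $0,\pm u_1,\dots,\pm u_m$ has derivative $2\sum v_j\varphi(u_j)$ at zero. The remainder formula for interpolation gives, for some $\eta$,

$$\varphi'(0)=2\sum_jv_j\varphi(u_j)+(-1)^m\frac{\varphi^{(s+1)}(\eta)}{(s+1)!}\prod_ju_j^2 .\tag{3.1.2}$$

For a positive probability vector $p$ put $G_p(u)=\sum p_j\log|v_j(u)|$. We call the pair $(u,p)$ *extremal for* $\mathcal U_\nu$ if $u$ minimizes $G_p$ on $\mathcal U_\nu$.

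LEMMA 3.2. *Each $\log|v_j|$ is a convex function of $\tau=(\log u_1,\dots,\log u_m)$. For positive $a,w_1,\dots,w_m$, the function $\Phi=\sum w_j|v_j|^a$ has a unique point of minimum $u$ on $\mathcal U_\nu$. There $u_m=1$ if $\nu=1$, and $g=1$ if $\nu=2$. With $p_j=w_j|v_j(u)|^a/\Phi(u)$, the pair $(u,p)$ is extremal.*

PROOF. Both sets $\mathcal U_\nu$ are convex in the coordinates $\tau$, and

$$\log|2v_j|=-\tau_j-\sum_{i\ne j}\log\big|1-e^{2(\tau_j-\tau_i)}\big|.$$

The second derivative of $-\log|1-e^t|$ is $e^t/(1-e^t)^2>0$, and no difference $\tau_j-\tau_i$ changes sign. So $\log|v_j|$ is convex, and strictly convex on every segment not parallel to $(1,\dots,1)$.

Consider a set $\{u\in\mathcal U_\nu:\Phi\le C\}$. On it $u_1$ is bounded away from zero, since $|v_1|\ge1/(2u_1)$. Then $u_m$ is bounded, since $g\le1$. All factors in (2.1) are therefore bounded away from zero, and so the differences $u_{j+1}-u_j$ must be too. The set is thus compact and the minimum is attained.

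The $v_j$ are homogeneous of degree $-1$, so the constraint is active at a minimum. Strict convexity now gives uniqueness. Finally, $\nabla\log\Phi=a\nabla G_p$ at $u$. Hence $u$ satisfies the first order condition for a minimum of the convex function $G_p$. ∎

In what follows

$$q_j=\frac2{4j^2-1}\quad(j=1,2,\dots),\qquad H=\sum_{j=1}^\infty q_j\log(1/q_j)<\infty .$$

Note that $\sum_{j>r}q_j=1/(2r+1)$ for $r\ge0$.

LEMMA 3.3. *Let $(u,p)$ be extremal for $\mathcal U_\nu$. Then, for positive $a$ and $w_j$,*

$$\min_{\mathcal U_\nu}\sum_jw_j|v_j|^a\ \ge\ \prod_j\big(w_j|v_j(u)|^a/p_j\big)^{p_j}.\tag{3.3.1}$$

*For every nondecreasing sequence $x_1,x_2,\dots$,*

$$\sum_{j=1}^mp_jx_j\le\sum_{j=1}^\infty q_jx_j .\tag{3.3.2}$$

*Moreover $\sum p_j\log(1/p_j)\le H$.*

PROOF. The inequality between arithmetic and geometric means with weights $p_j$, followed by the minimality of $G_p(u)$, gives (3.3.1).

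Let $1\le r<m$ and $T=\sum_{j>r}p_j$. Multiply $u_1,\dots,u_r$ by $e^{-t}$ with $t>0$. The new vector is in $\mathcal U_\nu$. By (2.1), $|v_j|$ is multiplied by at most $e^t$ if $j\le r$, and by at most $e^{-2rt}$ if $j>r$. As $G_p$ cannot decrease, $1-T-2rT\ge0$. Thus $T\le1/(2r+1)$, and summation by parts gives (3.3.2).

Lastly, Jensen's inequality gives $\sum p_j\log(1/p_j)\le\sum p_j\log(1/q_j)$, and (3.3.2) applies to the right-hand side. ∎

LEMMA 3.4. *Let $p$ be a positive probability vector and $Q$ an odd polynomial with $2v_jQ(u_j)=\gamma p_j$ for all $j$, where $\gamma>0$.*

(i) *If $\deg Q\le2m-1$ and $u_m=1$, then $(u,p)$ is extremal for $\mathcal U_1$ if and only if $Q'(u_j)=0$ for all $j<m$.*

(ii) *If $\deg Q\le2m+1$ and $Q'(u_j)=0$ for all $j\le m$, then $(u/g(u),p)$ is extremal for $\mathcal U_2$.*

PROOF. Let $b$ be the coefficient of $x^{2m+1}$ in $Q$. Apply (3.1.2) to $Q$ and differentiate with respect to $\tau_i$, keeping $Q$ fixed. This gives

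$$\gamma\,\partial G_p/\partial\tau_i=-2v_iu_iQ'(u_i)-2(-1)^mb\prod_ju_j^2 .$$

By homogeneity, the partial derivatives of $G_p$ have sum $-1$.

In case (i) we have $b=0$, and the stated condition means that $\nabla G_p=(0,\dots,0,-1)$. This is necessary for a minimum on $\mathcal U_1$, and sufficient by convexity. In case (ii) all the partial derivatives equal $-1/m$, at $u$ and hence at $u/g(u)$. Convexity again gives the assertion. ∎

LEMMA 3.5. *Let $n\ge1$, and let $y_0,y_1,\dots$ satisfy the linear recurrence with characteristic polynomial $\prod_{i=0}^n(z-\zeta_i)$, where all $|\zeta_i|=1$. Then for $l\ge n$*

$$|y_l|\le(2el/n)^n\max_{0\le i\le n}|y_i| .$$

PROOF. By Newton's interpolation formula, $z^l$ is congruent to $\sum_{i=0}^nh_i\prod_{k<i}(z-\zeta_k)$ modulo the characteristic polynomial. Here $h_i$ is the sum of the $\binom li$ monomials of degree $l-i$ in $\zeta_0,\dots,\zeta_i$. The absolute values of the coefficients of this remainder have sum at most $\sum_{i\le n}\binom li2^i\le(2el/n)^n$. Substitute the shift operator for $z$. ∎

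**4. Bounds for an arbitrary allocation.** We first recall the two unrestricted optima. Put $\epsilon_j=1$ for $j<m$ and $\epsilon_m=\frac12$.

For $\nu=1$ take the points $u_j^*=\sin[(2j-1)\pi/(4m-2)]$ and the polynomial defined by $Q(\sin t)=\sin(2m-1)t$. For $\nu=2$ take $u_j^*=2\sin[(2j-1)\pi/(4m+2)]$ and $Q(2\sin t)=\sin(2m+1)t$. In the second case $g(u^*)=1$, because the constant and leading coefficients of $Q'$ have the same absolute value.

In both cases $Q(u_j^*)=(-1)^{j-1}$, and (3.1.2) gives $(\sum|v_j|)^2=V_\nu^*$. Put $\xi_j^*=|v_j|/\sum_i|v_i|$, so that $v_j(u^*)^2=V_\nu^*\xi_j^{*2}$. By Lemma 3.4 the pair $(u^*,\xi^*)$ is extremal. From (3.1.1),

$$\xi_j^*=\frac{2\epsilon_j}{(2m-1)^2u_j^{*2}}\quad(\nu=1),\qquad \xi_j^*=\frac{\cot^2[(2j-1)\pi/(4m+2)]}{m(2m+1)}\quad(\nu=2).$$

In either case $\xi_j^*\sim8/[\pi^2(2j-1)^2]$ as $j/m\to0$.

THEOREM 4.1. *Let $\nu\in\{1,2\}$, let $\xi$ be any allocation, and put $\rho_j=\max_{i\le\min(j,m)}\xi_i^*/\xi_i$. Then*

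$$\sum_{j=1}^m\xi_j^*\log(\xi_j^*/\xi_j)\ \le\ \log L_\nu(\xi)\ \le\ \sum_{j=1}^\infty q_j\log\rho_j .\tag{4.1.1}$$

PROOF. The first inequality is (3.3.1) for the pair $(u^*,\xi^*)$, with $a=2$ and $w_j=1/\xi_j$.

For the second, let $u$ be optimal for $\xi$ and put $p_j=v_j(u)^2/[\xi_jV_\nu(\xi)]$. The pair $(u,p)$ is extremal by Lemma 3.2. Using (3.3.1) with $w_j=1/\xi_j^*$ we get

$$V_\nu^*\ge V_\nu(\xi^*)\ge V_\nu(\xi)\prod_j(\xi_j/\xi_j^*)^{p_j}.$$

Hence $\log L_\nu(\xi)\le\sum p_j\log\rho_j$, and (3.3.2) completes the proof. ∎

COROLLARY 4.2. *Let $1=w_1\ge w_2\ge\dots$ be positive, and let $\xi_j=w_j/W_m$ with $W_m=w_1+\dots+w_m$. Then $L_\nu(\xi)$ is bounded as $m\to\infty$ if and only if $\sum w_j<\infty$ and $\sum j^{-2}\log(1/w_j)<\infty$.*

PROOF. Sufficiency follows from $\rho_j\le W_m/w_j$. For necessity, (4.1.1) and Lemma 3.3 give

$$\log L_\nu(\xi)\ge\log W_m+\sum_j\xi_j^*\log(1/w_j)-H,$$

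and we apply Fatou's lemma. ∎

**5. Equal allocation.** Write $\bar\xi=(1/m,\dots,1/m)$ and $S_m=\min_{\mathcal U_1}\sum v_j^2$, so that $V_1(\bar\xi)=mS_m$.

THEOREM 5.1. (i) *For $m\ge2$ the equation*

$$\sum_{i=1}^m(2i-1)^2\cos(2i-1)t=0\tag{5.1.1}$$

*has exactly $m$ roots $t_1<\dots<t_m$ in $(0,\pi/2]$. The points $\hat u_j=\sin t_j$ satisfy*

$$0.98\,\frac{s^2-1}9<S_m\le\sum_jv_j(\hat u)^2<1.06\,\frac{s^2-1}9 .\tag{5.1.2}$$

(ii) *The constant $\kappa=\inf_{m\ge2}4S_m/(2m-1)^2$ lies between $0.445$ and $0.465$. We have $L_1(\bar\xi)\ge\kappa m$ for all $m\ge2$, and*

$$\lim_{m\to\infty}L_1(\bar\xi)/m=\lim_{m\to\infty}L_2(\bar\xi)/m=\kappa .\tag{5.1.3}$$

PROOF. *Step 1: an explicit extremal pair.* Put $\lambda=s^2-1$ and $\delta=1/\lambda$. Define an odd polynomial $P$ of degree $2m-1$ by

$$P(\sin t)=-\frac d{dt}\,\frac{\sin st}{\sin t}=2\sum_{i=1}^m(2i-1)\sin(2i-1)t .$$

Then $P'(0)=s\lambda/3$. By Rolle's theorem $P$ has $m-1$ zeros in $(0,1)$, so all its zeros are simple and lie in $(-1,1)$. Hence (5.1.1) has $m$ roots: the points $\hat u_j$ with $j<m$ are the positive zeros of $P'$, and $\hat u_m=1$. The sign of $P(\hat u_j)$ is $(-1)^{j-1}$.

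The numbers $p_j=2v_jP(\hat u_j)/P'(0)$ are therefore positive. They have sum one by (3.1.2), and $(\hat u,p)$ is extremal for $\mathcal U_1$ by Lemma 3.4.

The function $\psi=e^{ist}/\sin t$ satisfies $\psi''+2\cot t\,\psi'+\lambda\psi=0$. Differentiating this equation and putting $x=\sin t$, we obtain

$$x^2(1-x^2)P''+x(2-3x^2)P'+(\lambda x^2-2)P=0 .\tag{5.1.4}$$

Write $z_j=\lambda\hat u_j^2$. Then (5.1.4) and (3.1.1), with $\omega=(1-x^2)P'$, give

$$p_j=2\epsilon_j/(z_j-2).\tag{5.1.5}$$

Next let $\chi=-\psi'$, so that $P(\sin t)=\operatorname{Im}\chi$. We have $\chi=(\cot t-is)\psi$ and $\chi'=(\lambda-2\cot^2t+2is\cot t)\psi$. Consequently

$$\operatorname{Im}(\bar\chi\chi')=s\lambda/x^2,\qquad|\chi'|^2=(\lambda^2x^4+4-4x^2)/x^6 .$$

At $t_j$ the number $\chi'$ is real, so $P(x)^2=s^2\lambda^2x^2/(\lambda^2x^4+4-4x^2)$ at $x=\hat u_j$. Together with (5.1.5) this yields

$$9v_j^2/\lambda=\epsilon_j^2/z_j+(1-\delta)p_j^2 .\tag{5.1.6}$$

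Put $a_j=9v_j^2/(\lambda p_j)$. Then

$$a_j=(1-\delta)p_j+\frac1{2+2p_j}\ge\frac12\quad(j<m),\qquad a_m=\frac14-\frac\delta2+\frac{\delta(1-\delta)}{1-2\delta}\ge\frac14,\tag{5.1.7}$$

and (3.3.1) gives

$$\prod_ja_j^{p_j}\le9S_m/\lambda\le9\sum_jv_j(\hat u)^2/\lambda=\sum_jp_ja_j .\tag{5.1.8}$$

*Step 2: the two means in* (5.1.8). By (5.1.4), the coefficient of $x^{2k+1}$ in $P$ is that of $x^{2k-1}$ multiplied by $-\lambda d_k/[2k(2k+3)]$, where $d_k=1-(4k^2-1)\delta$. With $z=\lambda x^2$ we thus have the terminating series

$$\frac{P'(x)}{P'(0)}=1-\frac{3d_1z}{10}+\frac{d_1d_2z^2}{56}-\frac{d_1d_2d_3z^3}{2160}+\frac{d_1d_2d_3d_4z^4}{147840}-\cdots .\tag{5.1.9}$$

For $m=2,3$ this is linear or quadratic in $z$, and the following rounded values verify (5.1.2).

| $m$ | $z_j$ | $p_j$ | $a_j$ | $\prod a_j^{p_j}$ | $\sum p_ja_j$ |
|---|---|---|---|---|---|
| 2 | 4.1667, 15 | .9231, .0769 | 1.1215, .2885 | 1.010 | 1.057 |
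| 3 | 4.2644, 25.136, 35 | .8833, .0864, .0303 | 1.1235, .5442, .2652 | 1.010 | 1.047 |

Now let $m\ge4$, so that $\delta\le1/63$ and $\delta\le p_m\le1/61$. From (5.1.9), $\sum_{j<m}1/z_j=0.3d_1$. Since $p_j/(1+p_j)=2/z_j$ for $j<m$,

$$\sum_{j<m}\frac{p_j^2}{1+p_j}=1-p_m-0.6d_1\le0.4(1+2\delta).$$

Hence $p_1<0.882$, and $p_1<0.864$ for large $m$. As $p_j\le p_1$, summation of (5.1.6) gives

$$\sum_jp_ja_j\le0.3-0.65\delta+0.4(1+p_1)(1+\delta)+p_m^2<1.06 .\tag{5.1.10}$$

The upper limit of this sum as $m\to\infty$ is at most $1.0456$.

For the lower bound take $z=4.335$ in (5.1.9). After the constant term, the terms alternate in sign and decrease in absolute value. So the sum is at most the displayed part. That part, divided by $d_1$, is at most

$$(1+3.15\delta)-1.3005+(1-15\delta)(0.30025+1.24\delta)<0 .$$

Therefore $z_1<4.335$, $p_1>0.8565$ and $a_1>1.1258-0.86\delta>1$. By (5.1.7),

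$$\sum_jp_j\log a_j\ge0.8565\log(1.1258-0.86\delta)-(0.1435+p_m)\log2 .$$

The right-hand side exceeds $-0.02>\log0.98$, and its limit as $m\to\infty$ exceeds $0.002$. This proves (i). Since $4\lambda/[9(2m-1)^2]\to4/9$, it also shows that

$$0.445<\liminf\frac{4S_m}{(2m-1)^2}\le\limsup\frac{4S_m}{(2m-1)^2}<0.465 .\tag{5.1.11}$$

*Step 3: large designs from small ones.* Fix $m$ and let $u$ attain $S_m$. For odd $l$ define a polynomial $T$ by $T(\sin t)=\sin lt$. Put

$$W=\prod_{j<m}(1-x^2/u_j^2),\qquad\omega=(1-x^2)W,\qquad\tilde\omega=(1-x^2)\,T'\,W(T).$$

The polynomial $\tilde\omega$ is even, of degree $l(2m-1)+1$. Its zeros are simple, and are the points at which $|T|$ takes one of the values $u_j$. Its positive zeros form a vector $\tilde u$ with largest coordinate $1$. Denote the coefficient (2.1) at a point $x$ of $\tilde u$ by $\tilde v(x)$.

Let $x$ be a positive zero of $T^2-u_j^2$, of multiplicity $\mu(x)\in\{1,2\}$. The identities $(1-x^2)T'^2=l^2(1-T^2)$ and $(1-x^2)T''-xT'+l^2T=0$ give $|\tilde\omega'(x)|=l^2|\omega'(u_j)|/\mu(x)$. Also $\tilde\omega(0)=l$. By (3.1.1),

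$$|\tilde v(x)|=\mu(x)u_j^2|v_j|/(lx^2).$$

The coefficient of $x^2$ in $1-T^2/u_j^2$ shows that $\sum\mu(x)/x^2=l^2/u_j^2$, the sum being over its positive zeros. So the numbers $|\tilde v(x)|$ belonging to $u_j$ add up to $l|v_j|$. This gives the first of the relations

$$\sum\tilde v^2\le l^2S_m,\qquad\prod\tilde u_i^2=2^{-(l-1)(2m-1)}\prod u_j^2 .\tag{5.1.12}$$

The second follows by comparing the constant and leading coefficients of $\tilde\omega$.

Given a large $n$, take the least odd $l$ with $l(2m-1)\ge2n-1$, and keep only the $n$ smallest points of $\tilde u$. By (2.1) this does not increase the absolute values of the remaining coefficients. Fewer than $2m$ points are deleted. They tend to $1$ as $n\to\infty$, because $\tilde u$ contains all positive numbers $\cos(k\pi/l)$. The resulting $n$ points therefore satisfy

$$\limsup_{n\to\infty} n^{-2}\sum v_j^2\le4S_m/(2m-1)^2,\qquad g^2\to\tfrac14 .$$

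Since $m$ was arbitrary, $S_n/n^2\to\kappa$. With (5.1.11) this proves the assertions on $\kappa$ and $L_1$. Dividing the points by $g$ shows also that $\limsup L_2(\bar\xi)/m\le\kappa$.

*Step 4: the lower bound for $L_2$.* Let $u_1,\dots,u_{m+1}$, with coefficients $v_j$, attain $S=S_{m+1}$, and put $p_j=v_j^2/S$. Let $Q$ be the odd polynomial of degree at most $2m+1$ with $Q(u_j)=v_j/(2S)$. Then $Q'(0)=1$ by (3.1.2). Lemmas 3.2 and 3.4(i) give $Q'=\prod_{j\le m}(1-x^2/u_j^2)$.

The vector $u^\circ=(u_1,\dots,u_m)$ has coefficients $(1-u_j^2)v_j$. Write $g=g(u^\circ)$. The leading coefficient of $Q$ is $b=(-1)^m/[(2m+1)g^{2m}]$, so (3.1.2) for $u^\circ$ gives

$$\sum_{j\le m}(1-u_j^2)p_j=\beta,\qquad\text{that is,}\qquad\sum_{j\le m+1}p_ju_j^2=1-\beta .$$

Put $p_j^\circ=(1-u_j^2)p_j/\beta$ for $j\le m$. By Lemma 3.4(ii), the pair $(u^\circ/g,p^\circ)$ is extremal for $\mathcal U_2$. From (3.3.1) and the inequality $(1-y)\log(1-y)\ge-y$,

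$$V_2(\bar\xi)/m\ge g^2\beta S\prod_{j\le m}(1-u_j^2)^{p_j^\circ}\ge g^2\beta Se^{-1/s}.\tag{5.1.13}$$

The maximum of $|Q|$ on $[-1,1]$ is attained at some $u_j$, and so is at most $1/(2\sqrt S)$. Chebyshev's bound for a leading coefficient gives $|b|\le4^m/(2\sqrt S)$. Hence

$$g^{2m}\ge4^{-m}\cdot2\sqrt S/(2m+1)\ge4^{-m}\sqrt\kappa ,$$

and $\liminf g^2\ge\frac14$. Since $S/m^2\to\kappa$, (5.1.13) gives $\liminf L_2(\bar\xi)/m\ge\kappa$. ∎

EXAMPLE 5.2. For $m=3$ we have $\hat u=(0.34905,\,0.84744,\,1)$ and $v=(1.9645,\,-0.4277,\,0.1768)$. Under equal allocation these points give $\sum v_j^2/\xi_j=12.22$. By (5.1.8), no three points in $(0,1]$ give less than $11.78$. The points of F give $13.47$ under equal allocation and $6.25$ under their own.

**6. Allocations with $r$ free proportions.** For $0\le r<m$ let $\Xi_r$ be the class of allocations in which some $m-r$ coordinates are equal. Put

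$$\Lambda_\nu(m,r)=\inf\{L_\nu(\xi):\xi\in\Xi_r\}.$$

THEOREM 6.1. *There is an absolute constant $C>0$ such that, for $\nu=1,2$, $m\ge2$ and $0\le r<m$,*

$$C\,m^{1/(2r+1)}\le\Lambda_\nu(m,r)\le2\,m^{1/(2r+1)} .\tag{6.1.1}$$

*The upper bound is met by an allocation with integer frequencies of total at most $2m$. If $r=r(m)$ and $m\to\infty$, then $\Lambda_\nu(m,r)\to1$ if and only if $r/\log m\to\infty$.*

PROOF. Write $n=2r+1$. For $K\ge1$ use the frequencies $\lceil Km\xi_j^*\rceil$ for $j\le r$ and $1$ for $j>r$. Their total is at most $(K+1)m$. So in Theorem 4.1 we have $\rho_j\le1+1/K$ for $j\le r$, and $\rho_j\le(K+1)m$ for all $j$. Thus

$$\Lambda_\nu(m,r)\le(1+1/K)(Km)^{1/n}.$$

The choice $K=1$ gives the upper bound in (6.1.1). If $r/\log m\to\infty$, letting $m$ and then $K$ tend to infinity gives $\Lambda_\nu\to1$.

For the lower bound it is enough to take $\nu=2$, because $\mathcal U_1\subset\mathcal U_2$ implies $L_1\ge L_2/4$. We may also suppose $r\le m/2$, since otherwise $m^{1/n}\le2$, while $L_\nu\ge1$. Let $\xi\in\Xi_r$. There is then a set $J$ of $r$ indices outside which $\xi_j\le2/m$.

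Let $B$ be the minimum of $2\sum|v_j|\xi_j^{-1/2}$ on $\mathcal U_2$, and let $u$ attain it. Then $B^2\ge4V_2(\xi)\ge m^2$. Put $p_j=2|v_j|\xi_j^{-1/2}/B$. The pair $(u,p)$ is extremal by Lemma 3.2, so Lemma 3.3 gives

$$4V_2(\xi)\ge B^2\prod_jp_j^{p_j}\ge e^{-H}B^2 .\tag{6.1.2}$$

It remains to bound $B$ from below. We have

$$2\sum_{j\in J}|v_j|\le B,\qquad2\sum_{j\notin J}|v_j|\le B\sqrt{2/m}.$$

Consider the function

$$y(t)=t-2\sum_{j\in J}v_j\sin tu_j .$$

Clearly $y(t)\ge t-B$. On the other hand, (3.1.2) applied to $\varphi(x)=\sin tx$ shows that for $0\le t\le m/2$

$$|y(t)|\le B\sqrt{2/m}+\frac{(m/2)^{2m+1}}{(2m+1)!}\le B\sqrt{2/m}+1\le3B/\sqrt m .$$

Put $h=m/(2n)$. The sequence $y(lh)$, $l=0,1,\dots$, satisfies the recurrence whose $n+1$ characteristic roots are $1,1$ and $e^{\pm ihu_j}$, $j\in J$. Take $l=\lceil4nB/m\rceil$. Then $n\le l\le5nB/m$ and $lh\ge2B$. By Lemma 3.5,

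$$B\le y(lh)\le(10eB/m)^n\cdot3B/\sqrt m .$$

Hence $B/m\ge m^{1/(2n)}/(30e)$. By (6.1.2), $L_2(\xi)\ge e^{-H}(30e)^{-2}m^{1/n}$. This proves (6.1.1).

Finally, suppose that $r\le R=\lceil A\log m\rceil$ along a subsequence, with $A>0$ fixed. For large $m$ and any $\xi\in\Xi_r$, at least $R$ of the indices $j\le2R$ have $\xi_j\le2/m$. All these indices have $\xi_j^*\ge1/(25R^2)$. The left-hand side of (4.1.1) is the sum of the nonnegative terms $\xi_j^*\log(\xi_j^*/\xi_j)-\xi_j^*+\xi_j$. Therefore

$$\log\Lambda_\nu(m,r)\ge\frac1{25R}\Big(\log\frac m{50R^2}-1\Big)\to\frac1{25A}>0,$$

and $\Lambda_\nu$ does not tend to one. ∎

REMARK 6.2. Repeating only the shortest difference already reduces the loss from order $m$ to order $m^{1/3}$. Repeating the two shortest reduces it to order $m^{1/5}$. A bounded loss requires at least a constant multiple of $\log m$ free proportions.

These lower bounds concern the designs of F, which have exactly $m$ distances and a fixed allocation. They make no claim about procedures with more distances or with random ones. We have not found a closed form for $\kappa$ or for the exact minimizer under equal allocation. By Lemma 3.2, that minimizer is the unique solution of a convex problem.
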